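# Subgradient Barzilai-Borwein step sizes with momentum: a sharp threshold for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acc-Prox-SVRG-BB computes its Barzilai-Borwein (BB) step size from subgradients of a non-smooth objective. Such a step size has no a priori positive lower bound, so the steps may be summable and stop the method short of the solution. We determine when this can happen. For non-decreasing momentum coefficients, it can happen if and only if the momentum more than doubles the response to a constant gradient by the end of an epoch. Thus constant momentum is safe for every epoch length exactly when it is at most 1/2, and FISTA momentum is safe exactly when it is restarted after at most five steps. Failure already occurs on a two-dimensional Lasso problem, from an open set of initial data and for every sequence of mini-batches. We then show that using the FISTA coefficients in reverse order removes the failure. With full gradients, the reversed method needs the optimal $O(\sqrt\kappa\log(1/\epsilon))$ iterations, without a line search or a step size safeguard.

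*Keywords:* Barzilai-Borwein method; Accelerated proximal gradient method; Subgradients; Variance reduction; Restart

## 1. Introduction

Regularized risk minimization is commonly solved by proximal methods that combine variance reduction [1] with momentum [2,3]. Their performance depends on the step size, and the BB quotient [4] is a popular way to choose it.

Tan et al. [5] applied the quotient to consecutive snapshots of SVRG and proved linear convergence for smooth, strongly convex problems. Li et al. [6] refined this approach with averaging and variable epoch lengths. Yang et al. [7] carried it to accelerated methods for composite problems, obtaining Acc-Prox-SVRG-BB and FISTA-Prox-SVRG-BB. Their rule has an unusual feature: it uses subgradients of the *whole* objective, including the regularizer.

Other BB methods for non-smooth problems avoid an unprotected quotient of this kind. Wright et al. [8] use only the smooth term and add a line search. Ou and Themelis [9] replace the line search by an adaptive safeguard. Krejić et al. [10] do use subgradients, but confine the quotient to a fixed interval.

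When two nearby snapshots lie on opposite sides of a kink, the rule of [7] returns a very small step, and the next two snapshots are then also close together. We ask whether this feedback can continue forever, and whether the answer depends on the momentum. To our knowledge this question has not been studied. The analysis in [7] bypasses it through a lower bound on the step size that requires a smooth objective.

Our contributions are the following.

(i) We give a necessary and sufficient condition on non-decreasing momentum coefficients for the rule to be safe (Theorem 1). The positive half covers every finite convex regularizer and every choice of subgradients. The critical constant momentum is $1/2$, above the value $1/3$ familiar from the inertial proximal method for monotone operators [11].

(ii) We prove that reversing the FISTA coefficients makes the rule safe for every epoch length, and that it then attains the accelerated rate with full gradients (Theorem 2). We know of no earlier rate of this order for an unsafeguarded BB rule on non-smooth problems.

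(iii) We prove failure on the Lasso along runs whose snapshots are all points of differentiability (Theorem 3). No convention for choosing subgradients can prevent it.

Section 2 states the assumptions and Section 3 describes the method. Section 4 gives the threshold, Section 5 the reversed method, and Section 6 the Lasso examples. Section 7 concludes. The proofs are in Appendix A.

## 2. Problem formulation and background

For $n\ge2$, we study

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $P$ is $\mu$-strongly convex, where $0<\mu\le L$.

**Assumption 3.** $R:\mathbb R^d\to\mathbb R$ is convex.

We write $w_*$ for the minimizer and $\kappa=L/\mu$. By Assumption 3, $P$ is locally Lipschitz and its subgradients are bounded on bounded sets. This is how we read the Lipschitz requirement on $P$ in [7], since a strongly convex function on $\mathbb R^d$ cannot be globally Lipschitz.

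## 3. Algorithm

### 3.1. Subgradient Barzilai-Borwein step size

Given snapshots $\tilde w_s$, subgradients $g'_s\in\partial P(\tilde w_s)$, an epoch length $m$ and $\delta\in(0,1]$, the rule of [7] is

$$\eta_s=\frac{\delta}{m}\,\frac{\|\tilde w_s-\tilde w_{s-1}\|^2}{\langle\tilde w_s-\tilde w_{s-1},\,g'_s-g'_{s-1}\rangle}.\tag{2}$$

If the two snapshots coincide, we keep the previous step size. Strong convexity bounds (2) above by $\bar\eta=\delta/(m\mu)$.

The lower bound $\delta/(mL)$ stated in [7, Lemma 1] fails for non-smooth $R$. For $P(y)=y^2/2+|y|$ and snapshots $\pm h$, formula (2) gives $\delta h/(m(1+h))$.

### 3.2. Acc-Prox-SVRG with BB step size

**Algorithm 1** (Acc-Prox-SVRG-BB [7]).

*Input:* $m$; $\delta$; batch size $b$; coefficients $\beta_1,\dots,\beta_{m-1}\in[0,1)$; $\tilde w_1$; $\eta_1\in(0,\bar\eta]$.

For $s=1,2,\dots$:

1. Compute $\nabla F(\tilde w_s)$ and choose $g'_s\in\partial P(\tilde w_s)$. If $s>1$, compute $\eta_s$ by (2).
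2. Set $v_1=w_1=\tilde w_s$. For $k=1,\dots,m$, draw a uniformly random subset $I_k$ of size $b$ and set
$$\begin{aligned}G_k&=\tfrac1b\textstyle\sum_{i\in I_k}\big(\nabla f_i(v_k)-\nabla f_i(\tilde w_s)\big)+\nabla F(\tilde w_s),\\ w_{k+1}&=\operatorname{prox}_{\eta_sR}(v_k-\eta_sG_k),\\ v_{k+1}&=w_{k+1}+\beta_k(w_{k+1}-w_k).\end{aligned}$$
3. Set $\tilde w_{s+1}=w_{m+1}$.

The choice of $g'_s$ may be any function of the past. Since $v_{m+1}$ is unused, we put $\beta_m=0$. FISTA-Prox-SVRG-BB is the case

$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2.\tag{3}$$

### 3.3. Momentum gains

Define the *gains* $a_k$ and their sums by

$$a_1=1,\qquad a_{k+1}=1+\beta_ka_k,\qquad A_k=\sum_{j\le k}a_j,\qquad A=A_m.$$

On a linear objective, the $k$-th inner step is $a_k$ times as long as a gradient step.

Within an epoch with step size $\eta$, put

$$d_k=w_{k+1}-w_k,\qquad p_k=\frac{v_k-w_{k+1}}\eta,\qquad u_k=-\frac{d_k}{\eta a_k}.$$

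Then $d_1=-\eta p_1$ and $d_k=\beta_{k-1}d_{k-1}-\eta p_k$ for $k>1$. Hence, for an arbitrary vector $u_0$,

$$\Delta_k:=u_k-u_{k-1}=\frac{p_k-u_{k-1}}{a_k}\qquad(1\le k\le m).\tag{4}$$

In particular, $u_1,\dots,u_m$ are convex combinations of the $p_k$. We also use

$$e_k=G_k-\nabla F(v_k),\quad \ell=\sum_{k=1}^m\|d_k\|,\quad \Lambda=\sum_{k=1}^m\frac1{1-\beta_k^2},\quad \alpha(b)=\frac{n-b}{b(n-1)}.$$

## 4. Convergence analysis

**Definition 1.** A run *collapses* if $\sum_s\eta_s<\infty$ and $\tilde w_s$ converges to a point other than $w_*$.

**Definition 2.** The coefficients are *tapered* if

$$a_m\le2,\qquad a_{m-1}(a_{m-1}-1)\le a_m,\qquad a_k(a_k-1)\le a_{k+1}^2\quad(k\le m-2).\tag{5}$$

For $m=1$ only the first condition applies.

We begin with standard estimates for one epoch.

**Lemma 1.** *The vector $\hat p_k=p_k-G_k+\nabla F(w_{k+1})$ belongs to $\partial P(w_{k+1})$, and $\|\hat p_k-p_k\|\le3L\ell$. For all $x$,*

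$$P(w_{k+1})\le P(x)+\langle p_k-e_k,w_{k+1}-x\rangle+\tfrac12L\eta^2\|p_k\|^2.\tag{6}$$

*If $L\eta\le1/2$, then*

$$P(w_{m+1})\le P(w_1)-\frac{\ell^2}{2\eta\Lambda}+\sum_{k=1}^m\big(\eta\|e_k\|^2-\langle e_k,v_k-w_k\rangle\big).\tag{7}$$

Descent alone cannot exclude collapse. We therefore also track the velocity $u_k$ and how far it is from being a subgradient. For a non-empty set $X$, let

$$\varepsilon_X(w,u)=\sup_{x\in X}\{P(w)+\langle u,x-w\rangle-P(x)\}.$$

This is convex in $u$, and non-negative if $w\in X$. We omit $X$ when $X=\mathbb R^d$. Strong convexity gives

$$\varepsilon(w,u)\le\|u-g\|^2/(2\mu)\qquad\text{for all }g\in\partial P(w).\tag{8}$$

The next lemma rests on the transportation formula for approximate subgradients [12].

**Lemma 2.** *Let $a\ge1$, $\Delta=(p-u)/a$, $w^+=w-\eta a(u+\Delta)$ and $\varepsilon(w^+,p)\le D$. Then, for every $r\ge0$,*

$$\|u+r\Delta\|^2+r(2-r)\|\Delta\|^2+\frac{2r}{\eta a^2}\varepsilon_X(w^+,u)\le\|u\|^2+\frac{2r}{\eta a^2}\big(\varepsilon_X(w,u)+D\big).$$

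**Lemma 3.** *Let the coefficients be tapered, and suppose that $\varepsilon(w_{k+1},p_k)\le D$ for all $k$. Then, for every $u_0$ and $r\in[0,a_m]$,*

$$\begin{aligned}\|u_{m-1}+r\Delta_m\|^2+r(2-r)\sum_{k=1}^m\|\Delta_k\|^2&+\frac{2r}{\eta a_m^2}\varepsilon(w_{m+1},u_{m-1})\\&\le\|u_0\|^2+\frac2\eta\varepsilon(w_1,u_0)+\frac{4mD}\eta.\end{aligned}$$

To see the role of the number 2, take $F=0$, $D=0$ and $r=a_m$. Lemma 3 then gives $\|p_m\|\le\|g\|$ for every $g\in\partial P(w_1)$, so an epoch cannot end on a steeper slope than the one on which it began. If $a_m>2$, this fails for $P(y)=\max\{y,(1-a_m)y\}$, $\eta=1$ and $w_1=A_{m-1}$, where $p_m=1-a_m$.

Our main result shows that the same number governs Algorithm 1.

**Theorem 1.** *Fix $m$, $\delta\in(0,1]$ and the coefficients.*

*(a) Suppose that the coefficients are tapered. Under Assumptions 1–3, no run collapses, whatever the mini-batches and subgradients. If moreover*

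$$m\ge\max\{2\delta\kappa,\ 16\,\alpha(b)\Lambda\delta^2\kappa^2\},\tag{9}$$

*then $\tilde w_s\to w_*$ almost surely.*

*(b) Suppose that $a_m>2$. For $f_i(w)=\|w\|^2/2$ on $\mathbb R^3$, there are a finite polyhedral $R$, initial data and a choice of subgradients for which the run collapses, for every sequence of mini-batches.*

*(c) If $\beta_1\le\dots\le\beta_{m-1}$, then collapse is possible if and only if $a_m>2$.*

Condition (9) only keeps the steps from being too long. It holds for any $b$ when $\delta$ is small, and it holds in (b) when $b=n$.

For constant momentum, $a_m=(1-\beta^m)/(1-\beta)$. For (3), the first six gains are approximately $1,\ 1,\ 1.282,\ 1.556,\ 1.827,\ 2.094$. Table 1 lists the consequences.

**Table 1.** When the rule (2) cannot collapse, for any fixed $\delta\in(0,1]$.

| Momentum | Safe epoch lengths |
|---|---|
| Constant, $0\le\beta\le1/2$ | all $m$ |
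| Constant, $\beta>1/2$ | exactly those with $\beta^m\ge2\beta-1$ |
| FISTA | exactly $m\le5$ |
| Reversed FISTA (Section 5) | all $m$ |

Part (b) also shows that [7, Theorem 1] does not hold for non-smooth $R$. Take $b=n$ and let $m\to\infty$ with the other constants fixed. The contraction factor claimed there tends to 0. The constant momentum prescribed in its proof tends to 1, so eventually $a_m>2$.

## 5. Reversed FISTA-Prox-SVRG-BB algorithm

Non-decreasing coefficients are safe only if all gains are at most 2, which leaves little room for acceleration. Condition (5), however, permits large gains that decrease gradually before the restart. We therefore use the coefficients (3) in the opposite order.

**Algorithm 2** (Reversed FISTA-Prox-SVRG-BB). Run Algorithm 1 with

$$\beta_k=\frac{t_{m-k}-1}{t_{m-k+1}},\qquad k=1,\dots,m-1.$$

Reversed schedules are known to make the final gradient small. See Kim and Fessler [13], the method FISTA-G of Lee et al. [14], and the duality theory of Kim et al. [15]. The next lemma is a bound of their type, expressed through the decrease achieved within the epoch.

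**Lemma 4.** *The coefficients of Algorithm 2 are tapered. If $b=n$ and $L\eta\le1/50$, then $T=\eta t_m^2$ and $\Gamma=P(w_1)-P(w_{m+1})$ satisfy*

$$\|w_{m+1}-w_1\|^2\le2T\Gamma,\qquad T\|p_m\|^2\le4\Gamma.$$

These bounds force every large drop in the step size to be accompanied by a large drop in the subgradient. This gives a rate without any lower bound on $\eta_s$.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 never collapses. Suppose also that $b=n$ and $m\ge50\delta\kappa$. For $s>1$, let $g'_s$ be either the subgradient of least norm or the vector $\hat p_m$ of the preceding epoch. Then*

$$P(\tilde w_s)-P(w_*)\le\Big(\frac{64}{\delta m}\Big)^{s-1}\,\frac{\bar\eta}{\eta_1}\,\frac{\|g'_1\|^2}{2\mu}.\tag{10}$$

With $m=\max\{128,\lceil80\sqrt\kappa\,\rceil\}$ and $\delta=128/m$, the bound halves in each epoch. Accuracy $\epsilon$ therefore costs $O(\sqrt\kappa\log(1/\epsilon))$ full gradients and proximal steps, which is the optimal order [16]. The parameters $m$ and $\delta$ require only an upper bound on $\kappa$, and an overly small $\eta_1$ enters only through the logarithm.

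## 6. Lasso examples

Theorem 1(b) exploits the freedom to choose subgradients at kinks. For smaller $\delta$ no such freedom is needed. For $\nu\in[0,1)$, consider

$$F(x,y)=\tfrac12(x-2)^2+\tfrac12(y+\nu)^2,\qquad R(x,y)=|x|+|y|.\tag{11}$$

The minimizer is $(1,0)$. We allow any splitting of $F$ that satisfies Assumption 1.

**Theorem 3.** *Algorithm 1 collapses on (11) in each of the following cases. In each case $\eta_s\to0$ geometrically and $P$ is differentiable at every snapshot.*

*(a) Let $a_m>2$, $\delta<2m(a_m-2)/(A-2)^2$, $\nu=0$ and $b=n$. Then some run collapses.*

*(b) Use the FISTA coefficients and $b=n$. For every $K>0$ there are $\nu$ and $m_0$ such that some run collapses whenever $m\ge m_0$ and $\delta\le K/m$.*

*(c) Use the FISTA coefficients and $\nu=0$. There is $m_0$ such that, whenever $m\ge m_0$ and $\delta\le3/m$, all runs from a non-empty open set of pairs $(\tilde w_1,\eta_1)$ collapse, for every $b$ and every sequence of mini-batches.*

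Take $K=128$, $\delta=128/m$ and $f_i=F$ in (b). On the same problem and from the same initial data, the FISTA coefficients lead to a non-optimal point, while the same coefficients in reverse order satisfy (10).

## 7. Conclusion

The subgradient BB rule is safe under non-decreasing momentum exactly when the last gain is at most 2. Beyond that value it can stop at a wrong point, even on the Lasso. Reversing the FISTA coefficients restores safety and retains acceleration. For $b<n$ we have proved almost sure convergence but no rate. We have also not determined the exact range of $\delta$ in which the Lasso can collapse.

## Appendix A

### A.1. Proof of lemmas

**Proof of Lemma 1.** Optimality of the proximal step gives $p_k-G_k\in\partial R(w_{k+1})$, so $\hat p_k\in\partial P(w_{k+1})$. Since $\|v_k-w_1\|\le2\ell$,

$$\|\hat p_k-p_k\|\le\|G_k-\nabla F(w_1)\|+\|\nabla F(w_1)-\nabla F(w_{k+1})\|\le3L\ell.$$

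Smoothness and convexity of $F$ give

$$F(w_{k+1})\le F(x)+\langle\nabla F(v_k),w_{k+1}-x\rangle+\tfrac12L\eta^2\|p_k\|^2.$$

Adding the subgradient inequality for $R$ yields (6).

Since $d_k=v_k-w_k-\eta p_k$, we have

$$\langle p_k,d_k\rangle=\frac{\|v_k-w_k\|^2-\|d_k\|^2}{2\eta}-\frac\eta2\|p_k\|^2,$$

$$-\langle e_k,d_k\rangle\le-\langle e_k,v_k-w_k\rangle+\eta\|e_k\|^2+\frac\eta4\|p_k\|^2.$$

Insert these in (6) with $x=w_k$ and sum over $k$. The terms in $\|p_k\|^2$ have a non-positive total coefficient. Also

$$\sum_k\big(\|d_k\|^2-\|v_k-w_k\|^2\big)=\sum_k(1-\beta_k^2)\|d_k\|^2\ge\ell^2/\Lambda$$

by the Cauchy-Schwarz inequality. This proves (7). □

**Proof of Lemma 2.** By definition and by the hypothesis on $p$,

$$\begin{aligned}\varepsilon_X(w^+,u)-\varepsilon_X(w,u)&=P(w^+)-P(w)-\langle u,w^+-w\rangle\\&\le D+\langle p-u,w^+-w\rangle=D-\eta a^2\langle\Delta,u+\Delta\rangle.\end{aligned}$$

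Multiply by $2r/(\eta a^2)$ and use the identity

$$2r\langle\Delta,u+\Delta\rangle=\|u+r\Delta\|^2-\|u\|^2+r(2-r)\|\Delta\|^2.\qquad\square$$

**Proof of Lemma 3.** Put $r_k=1$ for $k<m$, $r_m=r$, and $\gamma_k=2r_k/(\eta a_k^2)\le2/\eta$. Let $E_k=\varepsilon(w_{k+1},u_{k-1})\ge0$. By (4), Lemma 2 applies at step $k$ with $a=a_k$, $u=u_{k-1}$ and parameter $r_k$.

Convexity of $\varepsilon$ in its second argument gives

$$\varepsilon(w_{k+1},u_k)\le(1-1/a_k)E_k+D.$$

For $k<m$, condition (5) implies $r_{k+1}a_k(a_k-1)\le a_{k+1}^2$. Therefore

$$\gamma_{k+1}\,\varepsilon(w_{k+1},u_k)\le\gamma_kE_k+2D/\eta.$$

The $m$ inequalities from Lemma 2 now telescope. The claim follows from $\gamma_1\le2/\eta$ and $r(2-r)\le1$. □

**Proof of Lemma 4.** Put $\tau_k=t_{m+1-k}$. Then $\tau_m=1$ and, for $k<m$,

$$\tau_{k+1}=1+\beta_k\tau_k,\qquad \tau_{k+1}^2=\tau_k^2-\tau_k.$$

Induction gives $a_k\le\tau_k$, so

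$$(a_{k+1}/a_k)^2=(\beta_k+1/a_k)^2\ge(\tau_{k+1}/\tau_k)^2=1-1/\tau_k\ge1-1/a_k.$$

Since $a_m=1$, this proves (5).

Next, $1-\beta_k^2\ge1-\beta_k\ge1/\tau_k$, so $\Lambda\le\sum_k\tau_k=t_m^2$. As $e_k=0$ when $b=n$, the first bound follows from (7).

For the second bound, put $U_0=0$, $U_k=-d_k/(\eta\tau_k)$ and $Z_k=U_k-U_{k-1}$. Then $Z_k=(p_k-U_{k-1})/\tau_k$ and $U_m=p_m$. By (6),

$$\varepsilon(w_{k+1},p_k)\le D_k:=\tfrac12L\eta^2\|p_k\|^2.$$

Take $X=\{w_{m+1}\}$ and $E_k=\varepsilon_X(w_{k+1},U_{k-1})$. Lemma 2 with $a=\tau_k$ and $r=1$ gives

$$\|U_k\|^2+\|Z_k\|^2+\frac{2E_k}{\eta\tau_k^2}\le\|U_{k-1}\|^2+\frac{2\big(\varepsilon_X(w_k,U_{k-1})+D_k\big)}{\eta\tau_k^2}.$$

For $k<m$, convexity and $\tau_{k+1}^2=\tau_k^2-\tau_k$ give, whatever the sign of $E_k$,

$$\frac{\varepsilon_X(w_{k+1},U_k)}{\tau_{k+1}^2}\le\frac{E_k}{\tau_k^2}+\Big(\frac1{\tau_{k+1}^2}-\frac1{\tau_k^2}\Big)D_k.$$

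Also $\varepsilon_X(w_1,0)=\Gamma$ and $E_m=0$. Summing, with the convention $\tau_{m+1}=1$, we obtain

$$Q:=\|U_m\|^2+\sum_{k=1}^m\|Z_k\|^2\le\frac{2\Gamma}T+L\eta\sum_{k=1}^m\frac{\|p_k\|^2}{\tau_{k+1}^2}.\tag{12}$$

Now $\|U_k\|\le\|U_m\|+\sum_{i>k}\|Z_i\|$, a sum of $m-k+1$ terms, and $\tau_{k+1}\ge(m-k+1)/2$. Hardy's inequality

$$\sum_j\Big(\frac1j\sum_{i\le j}x_i\Big)^2\le4\sum_ix_i^2$$

therefore gives $\sum_k\|U_k\|^2/\tau_{k+1}^2\le16Q$.

We have $p_k=U_k+(\tau_k-1)Z_k$ and $\tau_k-1\le\tau_{k+1}$. By Minkowski's inequality, the last sum in (12) is at most $25Q$. Hence $\|p_m\|^2\le Q\le4\Gamma/T$. □

### A.2. Proof of Theorem 1

We first note that, along any run with bounded snapshots,

$$p_k=O(1),\qquad \ell=O(\eta_s),\qquad\varepsilon(w_{k+1},p_k)=O(\eta_s^2).\tag{13}$$

Indeed, $\eta_s\le\bar\eta$, and $\|\operatorname{prox}_{\eta R}(z)-z\|\le\eta\|g\|$ for $g\in\partial R(z)$. Induction on $k$ thus bounds $v_k$, $G_k$ and $p_k$ uniformly in $s$. The last estimate in (13) follows from Lemma 1 and (8).

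**Part (a): no collapse.** Suppose that a run collapses to $\bar w\ne w_*$. Write $\tilde w_s-\tilde w_{s+1}=A\eta_s\bar u_s$. Then $\bar u_s=A^{-1}\sum_ka_ku_k$ is a convex combination of the $p_k$ of epoch $s$. By (13),

$$\langle p_k,\bar w-w_*\rangle\ge P(\bar w)-P(w_*)-o(1).$$

So $\|\bar u_s\|$ is bounded away from zero for large $s$, and (2) becomes

$$\frac{\eta_{s+1}}{\eta_s}=\frac{\delta A}m\,\frac{\|\bar u_s\|^2}{\langle\bar u_s,g'_s-g'_{s+1}\rangle}.\tag{14}$$

The $g'_s$ are bounded. After discarding finitely many epochs, we thus have $\eta_{s+1}\ge c\eta_s$ for some $c\in(0,1]$.

Put $\omega=c/4$ and $r=(1-\omega)a_m\in(0,2)$. We link the epochs, indicated by superscripts, by starting from any $u_0$ and choosing

$$u_0^{s+1}=u_{m-1}^s+r\Delta_m^s=\omega u_{m-1}^s+(1-\omega)p_m^s.$$

By convexity and (13),

$$\frac2{\eta_{s+1}}\varepsilon(\tilde w_{s+1},u_0^{s+1})\le\frac1{2\eta_s}\varepsilon(\tilde w_{s+1},u_{m-1}^s)+O(\eta_s).$$

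Let $V_s=\|u_0^s\|^2+2\varepsilon(\tilde w_s,u_0^s)/\eta_s\ge0$. Since $2r/a_m^2\ge1-\omega\ge1/2$, Lemma 3 yields

$$V_{s+1}+r(2-r)\sum_k\|\Delta_k^s\|^2\le V_s+O(\eta_s).$$

The steps are summable, so $\Delta_k^s\to0$ for every $k$. By (4) and the linking rule, the vectors $u_k$ and $p_k$ of any fixed number of consecutive epochs differ from one another by $o(1)$.

Let $h_{s+1}=\hat p_m^s\in\partial P(\tilde w_{s+1})$. For each fixed $j$ we then have

$$h_{s+j}=\bar u_s+o(1),\qquad\bar u_{s+j}=\bar u_s+o(1).$$

Apply monotonicity of $\partial P$ to the pairs $(\tilde w_{s-1},\tilde w_s)$ and $(\tilde w_{s+1},\tilde w_{s+2})$:

$$\langle g'_s,\bar u_{s-1}\rangle\le\langle h_{s-1},\bar u_{s-1}\rangle,\qquad\langle g'_{s+1},\bar u_{s+1}\rangle\ge\langle h_{s+2},\bar u_{s+1}\rangle.$$

All these vectors are bounded. Hence

$$\langle g'_s,\bar u_s\rangle\le\|\bar u_s\|^2+o(1),\qquad\langle g'_{s+1},\bar u_s\rangle\ge\|\bar u_s\|^2-o(1).$$

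The denominator in (14) is positive, so it tends to zero. Thus $\eta_{s+1}/\eta_s\to\infty$, contradicting summability.

**Part (a): convergence.** Given the past, $e_k$ has mean zero. The variance formula for sampling without replacement bounds its conditional second moment by $\alpha(b)L^2\|v_k-w_1\|^2$.

Write $\mathbb E_s$ for expectation given the history before the inner loop of epoch $s$, and $\ell_s$ for the path length of that epoch. Then $\mathbb E_s\|e_k\|^2\le4\alpha(b)L^2\,\mathbb E_s\ell_s^2$. By (7), (9) and $\eta_s\le\bar\eta$,

$$\mathbb E_s\Big[P(\tilde w_{s+1})+\frac{\ell_s^2}{4\Lambda\eta_s}\Big]\le P(\tilde w_s).$$

So, almost surely, $P(\tilde w_s)$ converges, the snapshots are bounded, and $\sum_s\ell_s^2/\eta_s<\infty$.

If $\sum_s\eta_s<\infty$, the snapshots converge by (13). Their limit is $w_*$ because the run does not collapse.

Otherwise $\ell_s/\eta_s\to0$ along a subsequence. Along it, $\|\hat p_m^s\|\le\ell_s/\eta_s+3L\ell_s\to0$. By strong convexity the limit of $P(\tilde w_s)$ is $P(w_*)$, and again $\tilde w_s\to w_*$.

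**Part (b).** Since $a_m>2$, we have $A_{m-1}<A-2$. Consider one epoch with unit step for the scalar function $|y|$, started at $z\in(A_{m-1},A-2)$. Direct computation gives

$$w_{k+1}=z-A_k>0\quad(k<m),\qquad v_m=z-A+1,\qquad w_{m+1}=z-A+2<0.\tag{15}$$

Choose $q\in(0,1/4)$ so small that

$$z_*:=\frac{A-2}{1+q}>A_{m-1},\qquad H:=\frac{\delta(1+q^2)z_*}{mq}\ge4.$$

Put $c=(1-q)z_*/A\in(0,1)$. In coordinates $(x,y,h)$, let

$$R_0=cx+|y|,\qquad R=R_0+2H\max\{|y|-x,\,0\}.$$

All $f_i$ are equal, so $G_k=v_k$. We first construct the run, and then subgradients that generate its step sizes.

Run one epoch for $F+R_0$ from a point with $|y|=x=z\eta$, where $z$ is near $z_*$ and $\eta$ is small. After $k$ steps, the first coordinate is $\eta(z-cA_k+O(\eta))$. By (15), the second coordinate has modulus $\eta(z-A_k+O(\eta))$ if $k<m$. At $k=m$ it has changed sign and has modulus $\eta(A-2-z+O(\eta))$. The final value of $x-|y|$ is therefore $\eta(2(z-z_*)+O(\eta))$.

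By the intermediate value theorem, each small $x>0$ admits a step $\eta(x)$, with $x/\eta(x)=z_*+O(x)$, for which the epoch ends on $|y|=x$. The new first coordinate is $x(q+O(x))$. Since $c<1$, all the points $w_k$ satisfy $|y|\le x$. As $R\ge R_0$ with equality on that set, they are also the iterates for $F+R$.

Start from $\tilde w_1=(x_1,x_1,x_1)$ with $x_1>0$ small, and use the steps $\eta_s=\eta(x_s)$. Then $\tilde w_s=(x_s,\sigma_sx_s,h_s)$ with alternating signs $\sigma_s$, and $\sum_s\eta_s=O(x_1)$. Since $h_{s+1}=h_s(1+O(\eta_s))$, the limit of $h_s$ is non-zero. The minimizer has $h=0$, so this run collapses.

It remains to realize these steps by (2). For $N_s\in[1,2H]$,

$$g'_s=\tilde w_s+(c+1,0,0)+N_s(-1,\sigma_s,0)\in\partial P(\tilde w_s).$$

With $S_s=\|\tilde w_{s+1}-\tilde w_s\|^2$, we find

$$\langle\tilde w_{s+1}-\tilde w_s,\,g'_{s+1}-g'_s\rangle=S_s+2N_{s+1}x_s+2N_sx_{s+1}.$$

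Thus (2) returns $\eta_{s+1}$ exactly when

$$N_{s+1}=H_s-\frac{x_{s+1}}{x_s}N_s,\qquad H_s:=\frac{S_s}{2x_s}\Big(\frac\delta{m\eta_{s+1}}-1\Big).$$

Here $S_s=x_s^2(2+2q^2+O(x_1))$, so $H_s=H+O(x_1)$ uniformly in $s$. For small $x_1$ we have $|H_s-H|\le H/4$ and $x_{s+1}/x_s\le1/4$. Starting from $N_1=1$, the recursion therefore stays in $[1,2H]$.

**Part (c).** Non-decreasing coefficients give non-decreasing gains, by induction. If $a_m\le2$, then $a_k(a_k-1)\le a_k\le a_{k+1}$ for $k<m$, so (5) holds. Now apply (a) and (b). □

### A.3. Proof of Theorem 2

The first claim follows from Lemma 4 and Theorem 1(a).

For $b=n$, the vector $\eta\hat p_m$ is the difference of the values of the non-expansive map $w\mapsto w-\eta\nabla F(w)$ at $v_m$ and $w_{m+1}$. Hence $\|g'_{s+1}\|\le\|p_m\|$ for either choice of subgradient.

Let $\rho=\|\tilde w_{s+1}-\tilde w_s\|$. Convexity gives $\Gamma\le\rho\|g'_s\|$. Since $L\eta_s\le1/50$, Lemma 4 yields

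$$\rho\le2T\|g'_s\|,\qquad T\|g'_{s+1}\|^2\le4\rho\|g'_s\|.$$

In particular, $\|g'_{s+1}\|\le3\|g'_s\|$. If $\rho>0$, then (2) gives $\eta_{s+1}\ge\delta\rho/(4m\|g'_s\|)$. Using $t_m\ge m/2$, we obtain

$$\frac{\|g'_{s+1}\|^2}{\eta_{s+1}}\le\frac{16m}{\delta t_m^2}\,\frac{\|g'_s\|^2}{\eta_s}\le\frac{64}{\delta m}\,\frac{\|g'_s\|^2}{\eta_s}.$$

If $\rho=0$, then $g'_{s+1}=0$ and the same inequality holds. Iterate it, and use $\eta_s\le\bar\eta$ and $P(\tilde w_s)-P(w_*)\le\|g'_s\|^2/(2\mu)$. □

### A.4. Proof of Theorem 3

**Reduction to a scalar map.** Let $\phi(y)=|y|+\nu y$. Let $\psi(z)$ be the output of one epoch of the scalar iteration $w_{k+1}=\operatorname{prox}_\phi(v_k)$ started at $z$. The function $\psi$ is continuous. Call a compact set $J\subset\mathbb R\setminus\{0\}$ *admissible* if $-1<\psi(z)/z<0$ on $J$. For $c\ge0$, define

$$\Phi_c(z)=\frac{2m}\delta\,\frac{\psi(z)\,|z-\psi(z)|}{(z-\psi(z))^2+A^2c^2}.$$

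Fix an admissible $J$ and $c>0$. Write $\tilde w_s=(x_s,y_s)$ and $z_s=y_s/\eta_s$. Suppose that $z_s\in J$, that $x_s$ is near $1+c$, and that $\eta_s$ is small. Then $G_k=(x_s-2,\nu)+O(\eta_s)$ for all mini-batches. Non-expansiveness of the proximal map gives

$$x_{s+1}=x_s-\eta_s\big(A(x_s-1)+O(\eta_s)\big),\qquad y_{s+1}=\eta_s\big(\psi(z_s)+O(\eta_s)\big).$$

The second coordinate changes sign, so the next denominator in (2) equals

$$\|\tilde w_{s+1}-\tilde w_s\|^2+2|y_{s+1}-y_s|.$$

It follows that $z_{s+1}=\Phi_{x_s-1}(z_s)+O(\eta_s)$. Also $|y_{s+1}|\le q|y_s|$ for a fixed $q<1$, and $\eta_s$ is comparable to $|y_s|$. By induction, $x_s=x_1+O(\eta_1)$ as long as the ratios remain in $J$.

Consequently, given $\gamma>0$, if $\eta_1$ and $|x_1-1-c|$ are small enough, then

$$z_1,\dots,z_s\in J\quad\Longrightarrow\quad|z_{s+1}-\Phi_c(z_s)|\le\gamma.\tag{16}$$

If all $z_s$ lie in $J$, then $\eta_s$ decays geometrically, no snapshot lies on an axis, and $\lim x_s>1$. The run then collapses as claimed.

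**A covering criterion.** Let $b=n$. Suppose that an admissible $J$ is the union of intervals $J_+\subset(0,\infty)$ and $J_-\subset(-\infty,0)$ with

$$J_-\subset\operatorname{int}\Phi_0(J_+),\qquad J_+\subset\operatorname{int}\Phi_0(J_-).\tag{17}$$

The same inclusions then hold for $\Phi_c$ with small $c>0$. Fix $x_1=1+c$ and a small $\eta_1$, and vary $z_1\in J_+$. The ratio $z_{s+1}$ depends continuously on $z_1$ as long as $z_1,\dots,z_s\in J$.

By (16) and the intermediate value theorem, we can inductively choose nested closed intervals of values of $z_1$, the $s$-th of which is mapped by $z_s$ onto $J_+$ or $J_-$, alternately. A point in their intersection gives a collapsing run.

**Part (a).** By (15), on $(A_{m-1},A-2)$ we have

$$\Phi_0(z)=-\frac{2m(A-2-z)}{\delta(A-2)},\qquad 0<-\psi(z)<a_m-2<z.$$

The modulus of $\Phi_0$ tends to a value above $A-2$ at the left endpoint, and to 0 at the right endpoint. Since $\psi$ is odd, a slightly smaller closed interval $J_+$ and $J_-=-J_+$ satisfy (17).

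**The FISTA limit.** We need a non-smooth form of the continuous-time limit of Su et al. [17]. For $\zeta\ne0$, let $Y_\zeta$ be the $C^1$ function with

$$Y(0)=0,\qquad Y'(0)=\zeta,\qquad Y''=-2\phi'(Y)\ \text{ where }Y\ne0.$$

It consists of parabolic arcs that cross zero with speed $|\zeta|$, so it is uniquely determined. Put $\lambda=1-\nu$. Positive arcs have duration $|\zeta|/(2-\lambda)$. Negative arcs have duration $|\zeta|/\lambda$ and depth $\zeta^2/(4\lambda)$. Since $|Y'|<|\zeta|$ away from the zeros, $|Y_\zeta(1)|<|\zeta|$.

We claim that, as $m\to\infty$,

$$A/m^2\to1/8,\qquad\psi(A\zeta)/A\to Y_\zeta(1),\tag{18}$$

uniformly for $\zeta$ in compact subsets of $\mathbb R\setminus\{0\}$.

Unrolling the scalar iteration gives

$$w_{k+1}=w_1-\sum_{i\le k}c_{ki}p_i,\qquad c_{ki}=\sum_{l=i}^k\prod_{j=i}^{l-1}\beta_j,\qquad p_i\in\partial\phi(w_{i+1})\subset[-2,2].$$

Since $t_{j+1}-t_j\to1/2$, we have $\beta_j=1-(3+o(1))/j$. The product above is thus $O((i/l)^2)$ in general, and equals $(i/l)^3+o(1)$ when $i/m$ is bounded below. Hence

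$$c_{ki}=\tfrac i2(1-i^2/k^2)+o(m)$$

uniformly in $i\le k\le m$. In particular, $A=\sum_ic_{mi}\sim m^2/8$.

Let $w_1/A\to\zeta\ne0$. Define step functions $y^{(m)}$ and $p^{(m)}$, equal to $w_{k+1}/A$ and $p_k$ on $((k-1)^2/m^2,\,k^2/m^2]$. For $\xi\in(0,1]$,

$$y^{(m)}(\xi)=\zeta-2\int_0^\xi(1-\sigma/\xi)\,p^{(m)}(\sigma)\,d\sigma+o(1).$$

Every subsequence has a further subsequence on which $p^{(m)}$ converges weak-* to some $p$. Along it, $y^{(m)}$ converges pointwise to a function $y$, and $p=\phi'(y)$ almost everywhere on $\{y\ne0\}$. The function

$$\xi y(\xi)=\zeta\xi-2\int_0^\xi(\xi-\sigma)p(\sigma)\,d\sigma$$

therefore equals $Y_\zeta$. This proves (18).

From now on put $\theta=\delta A/m$, and measure $z$, $\psi$ and $\Phi_c$ in units of $A$. Where $\psi$ and $\zeta$ have opposite signs, write $o=|\psi|$ and $B=|\zeta|+o$. Then

$$|\Phi_c|=\frac2\theta\,\frac{oB}{B^2+c^2}.\tag{19}$$

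**Part (b).** Since $A\le m^2$, we have $\theta\le K$. Choose an integer $N>8K$, and then $0<\lambda<\min\{1,\,1/(K(8N+1))\}$.

For $\zeta=-\lambda(1-r)$ with $0\le r\le\lambda/2$, the description of the arcs gives

$$Y_\zeta(1)=r(\lambda-2r).\tag{20}$$

At $\zeta_-=-\lambda(1-\lambda/4)$, the limit of $o/B$ thus exceeds $\lambda/8$. At $\zeta=-2\lambda$, we have $Y_\zeta(1)<0$. For large $m$, move left from $\zeta_-$ up to the first zero of $\psi$. This gives a half-open interval inside $(-2\lambda,\zeta_-]$ on which $\psi>0$. By (19), its image under $\Phi_0$ contains $(0,\lambda/(4K)]$.

Next let

$$\zeta_+=\lambda\Big/\Big(\frac{2N}{2-\lambda}-\frac12\Big)\in\Big(\frac\lambda{2N},\frac{2\lambda}N\Big).$$

For this value, time 1 is the midpoint of the $N$-th negative arc. So $|Y_{\zeta_+}(1)|/\zeta_+=\zeta_+/(4\lambda)>1/(8N)$. For some smaller positive $\zeta$, time 1 lies inside a positive arc. Moving left from $\zeta_+$ up to the first zero of $\psi$ gives an interval bounded away from zero on which $\psi<0$. Its image contains $[-2/(K(8N+1)),0)$.

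By the choice of $N$ and $\lambda$, the closure of each interval lies in the interior of the image of the other. Trim both intervals slightly at their open ends. The resulting closed intervals satisfy (17). Their union is admissible by (18) and $|Y_\zeta(1)|<|\zeta|$.

**Part (c).** For large $m$, we have $\theta\le3A/m^2<8/21$. We may therefore define $c>0$ by $c^2=7/(24\theta)-49/64$. Then (19) becomes

$$|\Phi_c|=\frac{48}7\,oB\,\frac{49/64+c^2}{B^2+c^2}.$$

This lies between $\frac{48}7oB$ and $\frac{21}4o/B$, and these two bounds do not depend on $\delta$.

By (18) and (20) with $\lambda=1$, $o\to(1-\zeta)(2\zeta-1)$ uniformly near $\zeta=3/4$. The limits of the two bounds both equal $3/4$ at $\zeta=3/4$, where their derivatives are $6/7$ and $-6/7$. Both limits therefore map a small closed interval $J_+$ centered at $3/4$ into its interior.

For all large $m$, uniformly in $\delta\le3/m$, the set $J=J_+\cup(-J_+)$ is thus admissible and $\Phi_c(J)\subset\operatorname{int}J$. By (16), every run with $z_1\in\operatorname{int}J$ and with sufficiently small $\eta_1$ and $|x_1-1-c|$ keeps $z_s\in J$ forever, whatever the mini-batches. These conditions define a non-empty open set. □

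## References

[1] L. Xiao, T. Zhang, A proximal stochastic gradient method with progressive variance reduction, SIAM J. Optim. 24 (4) (2014) 2057–2075.

[2] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (1) (2009) 183–202.

[3] A. Nitanda, Stochastic proximal gradient descent with acceleration techniques, in: Advances in Neural Information Processing Systems, 2014, pp. 1574–1582.

[4] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1) (1988) 141–148.

[5] C. Tan, S. Ma, Y.-H. Dai, Y. Qian, Barzilai-Borwein step size for stochastic gradient descent, in: Advances in Neural Information Processing Systems, 2016, pp. 685–693.

[6] B. Li, L. Wang, G.B. Giannakis, Almost tune-free variance reduction, in: International Conference on Machine Learning, 2020.

[7] Z. Yang, C. Wang, Z. Zhang, J. Li, Accelerated stochastic gradient descent with step size selection rules, Signal Process. 159 (2019) 171–186.

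[8] S.J. Wright, R.D. Nowak, M.A.T. Figueiredo, Sparse reconstruction by separable approximation, IEEE Trans. Signal Process. 57 (7) (2009) 2479–2493.

[9] H. Ou, A. Themelis, Safeguarding adaptive methods: global convergence of Barzilai-Borwein and other stepsize choices, 2024, arXiv:2404.09617.

[10] N. Krejić, N. Krklec Jerinkić, T. Ostojić, Spectral projected subgradient method for nonsmooth convex optimization problems, 2022, arXiv:2203.12681.

[11] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001) 3–11.

[12] J.-B. Hiriart-Urruty, C. Lemaréchal, Convex Analysis and Minimization Algorithms II, Springer, 1993.

[13] D. Kim, J.A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, J. Optim. Theory Appl. 188 (2021) 192–219.

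[14] J. Lee, C. Park, E.K. Ryu, A geometric structure of acceleration and its role in making gradients small fast, in: Advances in Neural Information Processing Systems, 2021.

[15] J. Kim, A. Ozdaglar, C. Park, E.K. Ryu, Time-reversed dissipation induces duality between minimizing gradient norm and function value, in: Advances in Neural Information Processing Systems, 2023.

[16] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.

[17] W. Su, S. Boyd, E.J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (153) (2016) 1–43.
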